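\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\gtft}{\mathsf{GTFT}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\hg}{\widehat g}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\one}{\mathbf{1}}

\title{Equilibrium Computation in Population Protocols:\\
Tight Bounds for Donation Games and\\ Dynamics for All Finite Symmetric Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
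We study how $n$ agents that meet in random pairs can compute an approximate
\emph{distributional equilibrium}. For repeated donation games in a restricted
parameter regime, Alistarh, Chatterjee, Karrabi and Lazarsfeld (PODC 2024) obtained
error $O(1/k)$ with $k$ states and $O(kn\log n)$ interactions, and they asked about
other games. For every nondegenerate repeated donation game and $3\le k\le n$, we give
a randomized $k$-state protocol with expected error $O(1/k^2+1/n)$ after $O(n\log k)$
interactions. From an arbitrary configuration, it reaches expected error $O(1/k^2)$
after $O(kn\log k)$ interactions. When deviations to all generosity levels are allowed
and the continuation probability exceeds the cost-to-benefit ratio, the error $1/k^2$
and the time $n\log k$ are optimal. We then treat all symmetric games with $k$
strategies and unknown payoffs in $[0,1]$. For each fixed $\eps>0$ and all large $n$,
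if a constant fraction of the agents run our $28k$-state protocol, then with high
probability all but $O(n)$ configurations of the infinite execution are
$\eps$-approximate equilibria. The constant depends on $k$, $\eps$ and that fraction.
With one shared random number, these exceptions fall within the first $O(n)$ steps with
probability at least $1-\eps-o(1)$. Without shared randomness, and for $\eps\le1/25$,
no protocol can guarantee a deadline of $o(n\log n)$ steps.
\end{abstract}

\section{Introduction}

In a population protocol~\cite{AAD06}, $n$ anonymous finite-state agents meet in random
pairs, and one asks how much time and memory they need to solve a global task.
Alistarh, Chatterjee, Karrabi and Lazarsfeld~\cite{ACKL24} brought equilibrium
computation into this model. Agents that meet play a game, and the task is to make the
fractions of agents using each strategy form an approximate equilibrium. Their $k$-IGT
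dynamics for repeated donation games uses $k$ states and mixes in $O(kn\log n)$
interactions. In a restricted parameter regime, the mean of its stationary distribution
has error $O(1/k)$. Thus both memory and time grow like $1/\eps$ for error $\eps$. They
left open the trade-offs for other classes of games.

In this paper we determine the optimal trade-off for repeated donation games, and we
give a protocol for arbitrary finite symmetric games whose memory does not grow with
the accuracy. We first describe the setting.

\subsection{Problem Setting}

\subsubsection{Symmetric Distributional Games}

Among the $n$ agents, $m=\gamma n$ are \emph{adaptive} and use strategies from a set
$\calG$ of size $k$. The others are \emph{fixed}, and $\nu_S n$ of them always play
strategy $S$. At each step, an ordered pair of distinct agents is drawn uniformly. We
call them the \emph{initiator} and the \emph{partner}. The game is symmetric: an agent
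playing $S$ against $S'$ earns $f(S,S')$.

A \emph{protocol} for the adaptive agents consists of a finite set of states, each
labelled by a strategy, a law from which agents independently draw their initial
states, and a randomized transition rule. The rule may use the states of the two agents
(the state of a fixed agent is its strategy) and their payoffs. Our protocols are
\emph{one-way}, meaning that only the initiator changes state. They are given neither
$n$ nor the fractions $\nu_S$.

Let $\mu^t$ be the empirical distribution of the adaptive agents' strategies after $t$
steps. For a distribution $\mu$, define the payoff of $g$ and the \emph{equilibrium
gap} by
\[
F_\mu(g):=\gamma\,\E_{g'\sim\mu}f(g,g')+\sum_S\nu_Sf(g,S),
\qquad
\Psi(\mu):=\max_{g\in\calG}F_\mu(g)-\E_{g\sim\mu}F_\mu(g).
\]

\begin{definition}[\cite{ACKL24}]
The distribution $\mu$ is an \emph{$\eps$-approximate distributional equilibrium}
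($\eps$-DE) if $\Psi(\mu)\le\eps$.
\end{definition}

This covers Definition~1.2 of~\cite{ACKL24}, and for $\gamma=1$ it is their
Definition~1.1 for symmetric games.

\subsubsection{Repeated Donation Games}

In each round of a \emph{repeated donation} (RD) game, a player who cooperates pays $c$
and gives $b$ to the opponent. Another round follows with probability $\delta$, and $f$
is the expected total payoff. An $(\alpha,\beta,\gamma)$ population has $\alpha n$
fixed agents that always cooperate ($\AC$) and $\beta n$ that always defect ($\AD$).
The adaptive agents play generous tit-for-tat ($\gtft$) with some generosity
$g\in[0,\hg]$. Such an agent cooperates with probability $s_1$ in the first round, with
probability $1$ after the opponent cooperates, and with probability $g$ after the
opponent defects. The set $\calG$ is the grid $\{\hg\, j/(k-1):0\le j<k\}$.

We always assume that the setting is \emph{nondegenerate}:
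\[
b>c>0,\qquad 0<\delta<1,\qquad 0\le s_1<1,\qquad 0<\hg\le1,\qquad \beta,\gamma>0 .
\]
Since $\calG$ only discretizes $[0,\hg]$, we use a stricter gap $\Psi^*\ge\Psi$, in
which the maximum is taken over all $g\in[0,\hg]$. This benchmark is the same for every
$k$. We address two questions:
\begin{itemize}
\item[-] \emph{(Q1): How many states and interactions are needed to reach
$\Psi^*\le\eps$ in RD games?}
\item[-] \emph{(Q2): Can agents with little memory reach an $\eps$-DE in every
symmetric game, and how quickly?}
\end{itemize}

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Faster and more accurate dynamics for RD games}
(Theorem~\ref{thm:agt}). Our $k$-AGT dynamics uses $k$ states, where $3\le k\le n$, and
applies to every nondegenerate setting. Its expected gap is $O(1/k^2+1/n)$ after
$O(n\log k)$ interactions. It also mixes from any configuration in $O(kn\log n)$
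interactions, and its stationary mean has gap $O(1/k^2)$. Unlike $k$-IGT, it has
randomized transitions, and its state labels depend on $b,c,\delta$ and $s_1$.

\item \textbf{Matching lower bounds} (Theorem~\ref{thm:rd-lower}). If $\delta>c/b$,
then reaching $\Psi^*\le\eps$ in all populations requires $\Omega(\eps^{-1/2})$ states
and $\Omega(n\log(1/\eps))$ interactions. When $n$ is at least a large multiple of
$1/\eps$, $k$-AGT attains both bounds. If $\delta\le c/b$, then $g=0$ is dominant and
there is nothing to compute. This answers (Q1).

\item \textbf{Dynamics for all finite symmetric games} (Theorem~\ref{thm:general}).
Fix $k$, $\eps$ and a positive lower bound on $\gamma$. We give one protocol with $28k$
states that works for every game with payoffs in $[0,1]$. It has no leader, and it sees
the game only through realized payoffs. For large $n$, with probability
$1-e^{-\Omega(n)}$, only $O(n)$ steps of the whole execution fail to be an $\eps$-DE.
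If the agents share one random number, then with probability at least $1-\eps-o(1)$
every step after the first $O(n)$ is an $\eps$-DE. The constants here depend on the
fixed parameters and are very large.

\item \textbf{A lower bound on deadlines} (Theorem~\ref{thm:deadline}). Without shared
randomness, no protocol guarantees a $\frac1{25}$-DE at a prescribed step
$t\le\frac17n\ln n$ for all populations. This holds for a known two-strategy game with
fixed agents, and for any number of states.
\end{itemize}

We also identify when $k$-IGT succeeds. For $\beta<1/2$, its error vanishes as
$k\to\infty$ exactly when the equilibrium generosity is $\hg$. The hypotheses
of~\cite[Theorem~2.9]{ACKL24} do not ensure this, so that theorem needs it as an
additional assumption (Remark~\ref{rem:igt}).

\paragraph{Structure of Paper}
Section~\ref{sec:related} reviews related work. Section~\ref{sec:overview} defines the
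dynamics, states the results and sketches the arguments. Section~\ref{sec:discussion}
lists open problems. Complete proofs are in the appendices.

\subsection{Related Work}\label{sec:related}

\paragraph{Games under random pairwise interactions}
The closest work is~\cite{ACKL24}, and we know of no later improvement of its
trade-off. Brandl and Brandt~\cite{BB24} analyze an urn process with pairwise
comparisons that approximates equilibria of symmetric zero-sum games. Lazarsfeld and
Alistarh~\cite{LA23} study memoryless gossip dynamics for bandit problems.

\paragraph{Population protocol techniques}
Averaging of integer values was used for majority by Alistarh, Gelashvili and
Vojnovi\'c~\cite{AGV15}, and for estimating proportions by Mocquard, Anceaume and
Sericola~\cite{MAS16}. The estimator in $k$-AGT is a one-way version of this idea, with
a drift that lets it recover from any configuration. The rock-paper-scissors protocol,
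which we use as an oscillator, was studied by Czyzowicz et al.~\cite{CGK15}.
General-purpose constant-state constructions exist with a leader~\cite{AAE08} and
without one~\cite{KU18}. They proceed in phases of $\Omega(n\log n)$ interactions, so
they do not give our linear bounds.

\paragraph{Learning in games}
Searching until no profitable deviation is detected is a known principle, used by Foster
and Young~\cite{FY06} and by Hart and Mas-Colell~\cite{HM06}. There, each player stores
a candidate mixed strategy or a long history. Our agents hold only five bits beyond a
pure strategy, so the candidate and its test must be stored in the population as a
whole. Topological obstructions to convergence are known for deterministic
dynamics~\cite{MPPS23}, and our deadline bound rests on an elementary obstruction of a
similar kind.

\paragraph{Generosity and stable games}
The analysis of optimal generosity goes back to Molander~\cite{Mol85} and to Nowak and
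Sigmund~\cite{NS92}. Our lower bounds for RD games use the fact, proved below, that the
game among $\gtft$ strategies is \emph{stable} in the sense of Hofbauer and
Sandholm~\cite{HS09}.

\section{Technical Overview}\label{sec:overview}

\subsection{Preliminaries}

\paragraph{Notation}
We write $\E_t$ for expectation given the first $t$ steps, $\Delta X_t:=X_{t+1}-X_t$,
and $\|\cdot\|$ for the $\ell_1$ norm. The letters $C$ and $\kappa$ denote positive
constants that may change from line to line. For RD games they depend only on
$(b,c,\delta,s_1,\hg)$ and on a positive lower bound for $\min\{\beta,\gamma\}$. The
mixing time is the first time at which the worst-case total variation distance to
stationarity is at most $1/4$.

\paragraph{Standard tools}
\emph{Freedman's inequality}~\cite{Fre75}: if a martingale starts at $0$, has
increments bounded by $L$, and has total predictable quadratic variation at most
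$\sigma^2$, then $\Pr(\sup_t|M_t|\ge\chi)\le2\exp(-\chi^2/(2\sigma^2+2L\chi))$.
The \emph{Efron--Stein inequality}~\cite{Ste86}: if $X$ is a function of independent
inputs and $X^{(i)}$ is its value after resampling input $i$, then
$\operatorname{Var}X\le\frac12\sum_i\E(X-X^{(i)})^2$.
\emph{Kronecker's theorem}: every forward orbit of a linear flow on a torus with
rationally independent frequencies is dense.

\subsection{Equilibria of RD Games}

Payoffs against $\AC$ do not depend on $g$, so the equilibrium depends on the
population only through
\[
\phi:=\gamma/(\beta+\gamma).
\]
Let $I:=[\delta(1-\hg),\delta]$. For $x\in[0,1]$ and $v\in I$, define
\[
H_x(v):=\frac{(1-x)c}{1-\delta}(1-v)(1-v^2)-x(1-s_1)(bv-c).
\]
This function is strictly decreasing in $v$. Let $v_x$ be its zero in $I$ if there is
one. Otherwise, let $v_x$ be the right endpoint of $I$ if $H_x>0$ on $I$, and the left
endpoint if $H_x<0$. Put $g_x:=1-v_x/\delta\in[0,\hg]$.

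\begin{proposition}\label{prop:rd}
In a nondegenerate RD setting, the map $x\mapsto g_x$ is Lipschitz on $[0,1]$, and every
distribution $\mu$ on $[0,\hg]$ satisfies
\[
\kappa\,\E_{g\sim\mu}(g-g_\phi)^2\;\le\;\Psi^*(\mu)\;\le\;
C\,\E_{g\sim\mu}\big[(g-g_\phi)^2+|H_\phi(v_\phi)|\,|g-g_\phi|\big].
\]
In particular, the point mass at $g_\phi$ is the only distribution with $\Psi^*=0$.
\end{proposition}

The proof is in Appendix~\ref{app:rd}.

\begin{remark}[The range of validity of $k$-IGT]\label{rem:igt}
For $\beta<1/2$, the stationary mean of $k$-IGT has average generosity
$\hg-O(1/k)$~\cite[Proposition~2.8]{ACKL24}. Also $\Psi^*-\Psi=O(1/k)$, because $f$ is
Lipschitz. By Proposition~\ref{prop:rd}, the gap of $k$-IGT is therefore $O(1/k)$ if
$g_\phi=\hg$, and it stays bounded away from zero as $k\to\infty$ otherwise.

The second case can occur under the hypotheses of~\cite[Theorem~2.9]{ACKL24}. They hold
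for $b=2$, $c=1$, $\delta=\frac14$, $s_1=0$, $\hg=\frac12$ and
$(\alpha,\beta,\gamma)=(0,\frac1{10},\frac9{10})$, where $g_\phi=0$. The discrepancy
comes from the payoff difference in the last proof of that paper, where the factor
$b-c$ should be $b\delta(1-\hg)-c$; see~\eqref{eq:diff}.
\end{remark}

\subsection{$k$-AGT Dynamics}

Each agent keeps an estimate $x$ of $\phi$ and plays the equilibrium for that estimate.
Let $h:=1/(k-2)$. For $y\in[0,1]$, let $\rd(y):=h\lfloor y/h+U\rfloor$, where $U$ is a
fresh uniform variable in $[0,1)$. This rounds $y$ to an adjacent multiple of $h$
without bias.

\begin{definition}[Averaged-Generosity-Tuning (AGT) Dynamics]
For $k\ge3$, the $k$ states are the estimates $0,h,2h,\dots,1$ and a \emph{blank} state
$\bot$, in which all $\gtft$ agents start. State $x$ is labelled by a point
$\ell(x)\in\calG$ nearest to $g_x$, and $\bot$ is labelled by $\ell(0)$. The initiator
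updates as follows:
\begin{align*}
\text{(i)}\quad&x\text{ meets }x':&&x\longrightarrow\rd\big((1-h)\tfrac{x+x'}2+h\big),\\
\text{(ii)}\quad&x\text{ meets }\AD:&&x\longrightarrow\rd\big((1-h)x\big),\\
\text{(iii)}\quad&\bot\text{ meets any }\gtft\text{ agent}:&&\bot\longrightarrow1,\\
\text{(iv)}\quad&\bot\text{ meets }\AD:&&\bot\longrightarrow0 .
\end{align*}
In (i), a blank partner is read as $x'=x$. Meeting $\AC$ has no effect.
\end{definition}

\begin{theorem}\label{thm:agt}
Consider $k$-AGT in a nondegenerate RD setting with $3\le k\le n$, and let
$\psi_t:=\max\{\E\Psi^*(\mu^t),\,\Psi^*(\E\mu^t)\}$.
\begin{enumerate}
\item[(i)] From the blank start, $\psi_t\le C(1/k^2+1/n)$ for all $t\ge Cn\log k$.
\item[(ii)] From any configuration, $\psi_t\le C/k^2$ for all $t\ge Ckn\log k$.
\item[(iii)] The chain has a unique stationary distribution and mixing time at most
$Ckn\log n$. Its mean stationary strategy distribution has $\Psi^*\le C/k^2$.
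\end{enumerate}
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:agt}}
Proposition~\ref{prop:rd} implies that the gap is at most of order $1/k^2$ plus the mean
\emph{squared} error of the estimates. This is true even when $g_\phi$ is an endpoint,
because the labels are then constant near $\phi$ unless the payoff slope is small.
Averaging reduces the variance of the estimates to $O(h^2)$ in $O(n\log k)$ steps. Their
mean relaxes $k$ times more slowly, but rules (iii) and (iv) make it nearly unbiased
from the start. Details are in Appendix~\ref{app:agt}.

\medskip
The next theorem shows that these rates cannot be improved. It allows two-way protocols
that know the game and $n$, but not $(\alpha,\beta,\gamma)$.

\begin{theorem}\label{thm:rd-lower}
Fix a nondegenerate RD game with $\delta>c/b$. There are $C,\kappa>0$, depending only on
the game, such that every protocol with $q$ states satisfies the following.
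\begin{enumerate}
\item[(i)] If $n\ge Cq$, there is a population with $\min\{\beta,\gamma\}\ge\kappa$ in
which every distribution over the protocol's labels has $\Psi^*\ge\kappa/q^2$.
\item[(ii)] If $n\ge C$, there is a population with $\min\{\beta,\gamma\}\ge\kappa$ in
which both $\E\Psi^*(\mu^t)$ and $\Psi^*(\E\mu^t)$ are at least $\kappa e^{-4t/n}$ for
all $t$.
\end{enumerate}
\end{theorem}

Both parts follow from the first inequality of Proposition~\ref{prop:rd}
(Appendix~\ref{app:lower}). Part (i) concerns deviations to all of $[0,\hg]$. For
deviations within a fixed finite set, we now show that accuracy costs no memory.

\subsection{Dynamics for General Symmetric Games}

Let $\calG=\{1,\dots,k\}$, and let $f$ take arbitrary values in $[0,1]$. Our protocol
sweeps the strategy distribution through the simplex, at a speed proportional to the
size of an epidemic that we call the \emph{alarm}. The alarm spreads while some
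deviation is profitable. When it dies out, the sweep stops.

Given $\eps\in(0,1)$, set
\[
\eta:=\eps/30,\qquad d:=\eta/(8k),\qquad\omega:=\eta d^2/2 .
\]
The protocol also has a threshold $\vartheta\in[20\eta,21\eta]$ and two small parameters
$\iota,s>0$.

\begin{definition}[Sweep-and-Alarm Dynamics]\label{def:sweep}
Every adaptive agent has a strategy, a \emph{payoff bit} and an \emph{armed bit}. It is
permanently either a \emph{follower} or a \emph{probe}. A probe also has a
\emph{phase} in $\mathbb Z_3$ and an \emph{alarm bit}. A probe with strategy $j$ is
called a $j$-probe. This gives $4k+24k=28k$ states.

Initially, each agent is unarmed and has a uniformly random strategy. With probability
$1-\eta$ it is a follower with payoff bit $0$. Otherwise it is an alarmed probe with
payoff bit $1$, whose phase is $0,1,2$ with probabilities $1-2d,d,d$.

An adaptive initiator applies the following rules, with independent coins. All
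conditions refer to the states before the interaction.
\begin{enumerate}
\item[(i)] \emph{Arming.} If it is unarmed and the partner is alarmed, it becomes armed
with probability $s$.
\item[(ii)] \emph{Sweeping.} If it is armed, it becomes unarmed and redraws its payoff
bit, which becomes $1$ with probability equal to the payoff just received. In addition:
\begin{itemize}
\item[-] if it is a follower and the partner is a $j$-probe in phase $0$, it adopts
strategy $j$;
\item[-] if it is a $j$-probe in phase $z$ and the partner is a $j$-probe in phase
$z+1$, it moves to phase $z+1$ with probability $\omega e^{-j}$.
\end{itemize}
\item[(iii)] \emph{Raising the alarm.} If it is an unalarmed $j$-probe and the partner
is alarmed, it becomes alarmed with probability
$\frac{1-\vartheta}2\one[\text{partner is a $j$-probe}]+\frac{\iota}{2k}$.
\item[(iv)] \emph{Clearing the alarm.} If it is an alarmed $j$-probe, it becomes
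unalarmed with probability
\[
\tfrac12\one[\text{partner is a $j$-probe with payoff bit }0]
+\tfrac{\eta}{2k}\one[\text{partner is adaptive with payoff bit }1].
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:general}
For all $k\ge2$, $\eps\in(0,1)$ and $\gamma_0\in(0,1]$, there are
$\iota,s,C,\kappa>0$ with the following property. Take any symmetric game with $k$
adaptive strategies and payoffs in $[0,1]$, any population with $\gamma\ge\gamma_0$ and
$n\ge C$, and any $\vartheta\in[20\eta,21\eta]$. With probability at least
$1-e^{-\kappa n}$, the Sweep-and-Alarm dynamics satisfies:
\begin{enumerate}
\item[(i)] $\mu^t$ is an $\eps$-DE for all but at most $Cn$ values of $t\ge0$;
\item[(ii)] no agent changes state after step $Cn^2$;
\item[(iii)] if $\vartheta$ is not exceptional, $\mu^t$ is an $\eps$-DE for every
$t\ge Cn$.
\end{enumerate}
The exceptional thresholds are determined by the game and the population fractions, and
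they form at most an $\eps$ fraction of $[20\eta,21\eta]$.
\end{theorem}

Thus, if the agents share a uniformly random $\vartheta$, they converge within $Cn$
interactions with probability at least $1-\eps-e^{-\kappa n}$. Parts (i) and (ii) need
no shared randomness. The number of states is optimal up to the factor $28$, since any
strategy may be dominant and so each needs a state.

\paragraph{Proof sketch of Theorem~\ref{thm:general}}
We measure time by an internal clock that advances in proportion to the number of
alarmed agents. On this clock, rule (ii) follows a differential equation that does not
involve the alarm. The probes form $k$ oscillators with rationally independent
frequencies, and the followers track the distribution of phase-$0$ probes. The
population therefore passes near every point of the simplex within bounded internal
time. The payoff bits measure the gain from each deviation $j$, and the alarm among
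$j$-probes grows when this gain exceeds $\vartheta$. Hence the alarm is large whenever
the gap exceeds $\eps$, and each such step uses $\Omega(1/n)$ internal time. The alarm
cannot survive a close approach to an equilibrium, so the total internal time is
bounded.

The alarm may stay close to extinction for many steps, so a fluid limit on a bounded
interval of real time is not enough. Appendix~\ref{app:general} proves an approximation
that holds for all steps at once.

\medskip
The shared randomness in part (iii) cannot be removed.

\begin{theorem}\label{thm:deadline}
Consider the game $f(S,S')=\one[S=S']$ on strategies $\{0,1\}$, with $\gamma=1/3$ and
$n$ divisible by $3$. Take any protocol, possibly two-way and dependent on $n$, and any
$t\le\frac17n\ln n$. There is an assignment of strategies to the fixed agents for which
$\Psi(\mu^t)>1/25$ with probability $1-o(1)$. There is also an assignment for which,
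with probability $1-o(1)$, this inequality holds at each of the first $n/25$ steps. The
$o(1)$ terms depend only on $n$.
\end{theorem}

The second statement shows that the dependence on $n$ in
Theorem~\ref{thm:general}(i) is optimal. For the first, note that after few steps the
population responds almost continuously to the fixed agents' strategies. This game has
no continuous selection of approximate equilibria. The proof is in
Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:discussion}

For nondegenerate RD games with $\delta>c/b$ and large populations, reaching
$\Psi^*\le\eps$ in expectation takes $\Theta(\eps^{-1/2})$ states and
$\Theta(n\log(1/\eps))$ interactions. For finite symmetric games, $\Theta(k)$ states
suffice for every fixed accuracy. Three questions remain. First, without shared
randomness, can an $O(k)$-state protocol meet a deadline of $O(n\log n)$? Our deadline
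in that case is $O(n^2)$. Second, can the general result be obtained from arbitrary
initial configurations, as it can for $k$-AGT? Third, for which classes of games can
the constant in Theorem~\ref{thm:general} be made polynomial in $k$ and $1/\eps$? The
hardness of computing equilibria~\cite{CDT09} makes this unlikely for all games.

\appendix

\section{Details on the Equilibria of RD Games}\label{app:rd}

\subsection{Payoffs}

In this appendix we name a $\gtft$ strategy by $u=\delta(1-g)\in I$. This affine change
of variable affects only constants. Put $\bar s:=1-s_1$. When $u$ plays $v$, the
expected numbers of defections $D,D'$ of the two players satisfy $D=\bar s+uD'$ and
$D'=\bar s+vD$. Solving, and treating $\AD$ in the same way, gives the payoffs
of~\cite[Appendix~B]{ACKL24} in the form
\[
f(u,v)=\frac{b-c}{1-\delta}+\bar s\,\frac{c(1+u)-b(1+v)}{1-uv},\qquad
f(u,\AD)=\text{const}+\frac{cu}{1-\delta},\qquad f(u,\AC)=\text{const}.
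\]
In particular,
\begin{equation}\label{eq:diff}
f(u,v)-f(u',v)=-\bar s\,(u-u')\,\frac{(1+v)(bv-c)}{(1-uv)(1-u'v)} .
\end{equation}
Write $F_v$ for $F_\mu$ when $\mu$ is the point mass at $v$. Then
\begin{equation}\label{eq:J}
F_v(u)-F_v(v)=(u-v)J_v(u),\qquad
J_v(u):=\frac{\beta c}{1-\delta}-\frac{\gamma\bar s\,(bv-c)}{(1-v)(1-uv)},
\end{equation}
and $J_v(v)=(\beta+\gamma)H_\phi(v)/\big((1-v)(1-v^2)\big)$.

\subsection{Proof of Proposition~\ref{prop:rd}}

\paragraph{Lipschitz continuity}
The derivative of $(1-v)(1-v^2)$ is $-(1-v)(1+3v)\le-(1-\delta)$ on $I$. Hence
$H_x'\le-\min\{c,\bar sb\}$. By the definition of $v_x$,
\begin{equation}\label{eq:vi}
H_x(v_x)(u-v_x)\le0\qquad\text{for all }u\in I .
\end{equation}
Adding~\eqref{eq:vi} for $(x,u)=(x,v_y)$ and $(y,v_x)$ gives
$(H_y(v_y)-H_x(v_x))(v_y-v_x)\ge0$. Therefore
\[
\kappa(v_y-v_x)^2\le\big(H_y(v_x)-H_x(v_x)\big)(v_y-v_x)\le C|y-x|\,|v_y-v_x|,
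\]
so $x\mapsto v_x$ is Lipschitz.

\paragraph{Quadratic loss from deviating}
From now on let $v:=v_\phi$. We claim that
\begin{equation}\label{eq:quad}
\kappa(u-v)^2\le F_v(v)-F_v(u)\le C\big((u-v)^2+|H_\phi(v)|\,|u-v|\big)
\qquad(u\in I).
\end{equation}
The upper bound follows from~\eqref{eq:J}, since $J_v$ is Lipschitz.

For the lower bound, suppose first that $b\delta\le c$. Then $H_\phi>0$ on $I$, so
$v=\delta$. Also $J_v\ge\beta c$ and $|u-v|\le1$, and the bound follows.

Now suppose that $b\delta>c$. Then $bv_x>c$ for every $x<1$. Indeed, $bv_x\le c$ would
give $H_x(v_x)>0$, hence $v_x=\delta>c/b$, a contradiction. Since $\phi\le1-\beta$,
continuity and compactness give $bv-c\ge\kappa$. It follows that $J_v'\le-\kappa$ on
$I$. By~\eqref{eq:vi} we have $(u-v)J_v(v)\le0$, and so
$(u-v)J_v(u)\le-\kappa(u-v)^2$. This proves~\eqref{eq:quad}.

\paragraph{Upper bound on the gap}
Let $w\sim\mu$ and $W^2:=\E(w-v)^2$. The mixed second derivative of $f$ is bounded on
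$I^2$, so the function $F_\mu-F_v$ is $CW$-Lipschitz. For every $u\in I$,
\eqref{eq:quad} then gives
\begin{align*}
F_\mu(u)-F_\mu(v)&\le-\kappa(u-v)^2+CW|u-v|\le CW^2,\\
F_\mu(v)-\E F_\mu(w)&\le CW^2+C|H_\phi(v)|\,\E|w-v| .
\end{align*}
Adding these proves the upper bound.

\paragraph{Lower bound on the gap}
We have
\[
f(u,w)+f(w,u)=\frac{2(b-c)}{1-\delta}-\bar s(b-c)\Big(1+\frac{(1+u)(1+w)}{1-uw}\Big).
\]
Expanding $1/(1-uw)$ shows that every finite signed measure $\zeta$ on $I$ of total mass
zero satisfies
\[
\iint f\,d\zeta\,d\zeta=-\frac{\bar s(b-c)}2\sum_{i\ge0}
\Big(\int(1+u)u^i\,d\zeta(u)\Big)^2\le0 .
\]
Take $\zeta$ to be $\mu$ minus the point mass at $v$. The inequality becomes
$\int(F_\mu-F_v)\,d\zeta\le0$, and hence
\[
\Psi^*(\mu)\ge F_\mu(v)-\E F_\mu(w)\ge F_v(v)-\E F_v(w)\ge\kappa W^2 .
\]
This completes the proof. \qed

\section{Details on the $k$-AGT Dynamics}\label{app:agt}

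\subsection{Part I: From estimates to the equilibrium gap}

\begin{lemma}\label{lem:label}
If $x$ is a random variable in $[0,1]$ and $\mu$ is the law of $\ell(x)$, then
$\Psi^*(\mu)\le C\big(k^{-2}+\E(x-\phi)^2\big)$.
\end{lemma}

\begin{proof}
By Lipschitz continuity, $|\ell(x)-g_\phi|\le C(|x-\phi|+1/k)$. By
Proposition~\ref{prop:rd}, it now suffices to show that for each $x$ either
$\ell(x)=g_\phi$ or $|H_\phi(v_\phi)|\le C|x-\phi|$.

Assume $H_\phi(v_\phi)\ne0$. Then $g_\phi$ is an endpoint of $[0,\hg]$, and so it
belongs to $\calG$. If $v_x=v_\phi$, then $\ell(x)=g_\phi$. If $v_x\ne v_\phi$, then by
the definition of $v_x$ the numbers $H_x(v_\phi)$ and $H_\phi(v_\phi)$ have opposite
signs. Hence $|H_\phi(v_\phi)|\le|H_\phi(v_\phi)-H_x(v_\phi)|\le C|x-\phi|$.
\end{proof}

\subsection{Part II: The error of the estimates}

A $\gtft$ initiator meets a $\gtft$ or $\AD$ partner with probability
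$p:=(m-1+\beta n)/(n-1)\in[\beta,1]$. Given this, the partner is $\gtft$ with
probability $\phi_n:=(m-1)/(m-1+\beta n)$, and $|\phi_n-\phi|\le1/(\beta n)$.

Let $e_i:=x_i-\phi_n$ if agent $i$ has estimate $x_i$, and let $e_i:=0$ if it is blank.
Let $B$ be the fraction of $\gtft$ agents that are blank, and put
\[
M:=\frac1m\sum_ie_i,\qquad V:=\frac1m\sum_i(e_i-M)^2 .
\]

\begin{lemma}\label{lem:moments}
From any initial configuration,
\[
\E[B_t+V_t+M_t^2]\le
C\Big(h^2+\frac hn+e^{-\kappa t/n}+\Big(M_0^2+\frac1n\Big)e^{-\kappa ht/n}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Blank agents.} Each blank agent acquires an estimate with probability $p/n$ per
step, so $\E B_t\le e^{-pt/n}$.

\emph{Variance.} Suppose the initiator $i$ is a $\gtft$ agent and its value changes to
$e_i'$. The new variance is at most the new mean squared distance from the old mean, so
\[
m\,\Delta V\le(e_i'-M)^2-(e_i-M)^2 .
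\]
Blank initiators contribute at most $CB$ to the expectation of the right side. For a
nonblank initiator, let $\tilde e:=(e_i+e_j)/2$ if the partner $j$ has an estimate, and
let $\tilde e:=e_i$ otherwise. Then $|e_i'-\tilde e|\le2h$. By Cauchy--Schwarz,
replacing $e_i'$ by $\tilde e$ changes the expectation by at most $C(h\sqrt V+h^2)$.

For two agents with estimates, the average of $(\tilde e-M)^2-(e_i-M)^2$ over the two
orders of the pair is $-(e_i-e_j)^2/4$. The sum of $(e_i-e_j)^2$ over all ordered pairs
of $\gtft$ agents is $2m^2V$, and pairs containing a blank agent contribute at most
$2m^2B$. Therefore
\[
\E_t\Delta V\le\frac1m\Big(-\frac{\gamma^2}2V+C(B+h\sqrt V+h^2)\Big)
\le-\frac{\gamma}{4n}V+\frac Cn(B+h^2).
\]
Iterating gives $\E V_t\le C(h^2+e^{-\kappa t/n})$.

\emph{Mean.} Given that a nonblank agent $i$ initiates, the expected change of $e_i$ is
\[
-hp\,e_i+\frac{1-h}{2(n-1)}\sum_{j\text{ nonblank}}(e_j-e_i).
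\]
For a blank initiator it is $0=-hp\,e_i$, by the choice of $\phi_n$. The averaging terms
cancel when summed over $i$, so $\E_t\Delta M=-hpM/n$. The bound
$|e_i'-\tilde e|\le2h$ also gives $\E_t(\Delta M)^2\le C(V+B+h^2)/n^2$. Hence
\[
\E M_t^2\le M_0^2e^{-2hpt/n}
+\frac C{n^2}\sum_{i<t}e^{-2hp(t-1-i)/n}\big(h^2+e^{-\kappa i/n}\big).
\]
The terms with $h^2$ contribute at most $Ch/n$. For the others, write
$e^{-\kappa i/n}$ as a product of two factors $e^{-\kappa i/(2n)}$. One factor sums to
$O(n)$. The other, multiplied by $e^{-2hp(t-1-i)/n}$, is at most $Ce^{-\kappa'ht/n}$
with $\kappa'=\min\{2p,\kappa/2\}$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agt}}

Read blank agents as having $x_i=0$, which agrees with their label. Then
\[
\frac1m\sum_i(x_i-\phi)^2\le2(V+M^2)+B+C/n^2 .
\]
Apply Lemma~\ref{lem:label} to the estimate of a uniformly random agent, once
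conditionally on the configuration and once unconditionally. Since $1/k\le h\le3/k$ and
$k\le n$, Lemma~\ref{lem:moments} gives
\[
\psi_t\le C\Big(k^{-2}+e^{-\kappa t/n}+\big(M_0^2+1/n\big)e^{-\kappa t/(kn)}\Big).
\]
The blank start has $M_0=0$, which proves (i). Always $|M_0|\le1$, which proves (ii).

For (iii), run two copies of the chain from arbitrary configurations, with the same
interacting pairs and the same variables $U$. After $t_1$ steps, a blank agent remains
in either copy with probability at most $2me^{-pt_1/n}$. Suppose none remains, and let
$d_i$ be the distance between the two estimates of agent $i$. With a common $U$, we have
$\E|\rd(y)-\rd(y')|=|y-y'|$. The new value of $d_i$ therefore has mean $(1-h)d_i$ after
meeting $\AD$, and mean at most $(1-h)(d_i+d_j)/2$ after meeting the $\gtft$ agent $j$.
Summing over pairs,
\[
\E_t\Delta\sum_id_i\le-\frac{hp}n\sum_id_i .
\]
The sum is at most $m$, and it is at least $h$ unless the copies agree. So after $t_2$
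further steps, the copies differ with probability at most
$2me^{-pt_1/n}+(m/h)e^{-hpt_2/n}$. This proves that the stationary distribution is
unique and that the mixing time is $O(kn\log(kn))=O(kn\log n)$. Letting $t\to\infty$ in
(ii) gives the bound on the stationary mean. \qed

\section{Details on the Sweep-and-Alarm Dynamics}\label{app:general}

Let $\lambda:=\gamma\eta/k$ be the expected fraction of the population that consists of
$j$-probes, and let $\lambda_0:=\gamma_0\eta/k$. We choose the parameters in the
following order. Lemma~\ref{lem:ode} provides a horizon $T=T(k,\eps,\gamma_0)$. We then
set
\[
\iota:=\frac{\eps\eta}{10(T/\eta+1)}<\eta .
\]
Next we take $s\le\iota^2/(24k)$ sufficiently small, and finally $n$ sufficiently large.
These choices depend only on $(k,\eps,\gamma_0)$. In this appendix, $O(\cdot)$ hides only
absolute constants.

\subsection{Part I: The deterministic sweep}

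The \emph{core state} of an agent is its state without the armed and alarm bits. Let $P$
be a nonnegative row vector of total mass $\gamma$, indexed by core states. Let $G(P)$
be the matrix whose row $q$ is the expected change in the indicator vector of an agent
in core state $q$ that applies rule (ii), when the partner is drawn from $P$ together
with the fixed agents. Each row of $G(P)$ has norm at most $2$ and is $2$-Lipschitz in
$P$. Hence $P\mapsto PG(P)$ is bounded by $2$ and is $4$-Lipschitz.

Let $P(\tau)$ solve $\dot P=PG(P)$, started at $\gamma$ times the initial law of the
core state. Along this solution, let $\mu(\tau)$ be the strategy distribution. Let $w_j$
be the mean payoff bit of the $j$-probes, and let $\bar w$ be that of all adaptive
agents. The \emph{measured gains} and the \emph{measured gap} are
\[
\tilde r_j(\tau):=w_j(\tau)-\bar w(\tau),\qquad R(\tau):=\max_j\tilde r_j(\tau).
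\]
None of these objects depends on $\vartheta$, $\iota$ or $s$.

\begin{lemma}\label{lem:ode}
There is $T=T(k,\eps,\gamma_0)$ such that, for every game and population in
Theorem~\ref{thm:general}:
\begin{enumerate}
\item[(a)] each $\tilde r_j$ is $2$-Lipschitz, and $R(0)=1-\eta$;
\item[(b)] $\Psi(\mu(\tau))\le R(\tau)+3\eta$ for all $\tau\ge0$;
\item[(c)] $R(\tau^*)\le11\eta$ for some $\tau^*\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_{j,z}$ be the fraction of $j$-probes in phase $z$, and let $x$ be the strategy
distribution of the followers. The true gain of deviation $j$ is
$r_j(\mu):=F_\mu(j)-\E_{i\sim\mu}F_\mu(i)$. It lies in $[-1,1]$ and is $2$-Lipschitz in
$\mu$. Put $\Pi:=\sum_jp_{j,0}$ and $\xi_j:=p_{j,0}/\Pi$. Rule (ii) gives
\begin{equation}\label{eq:ode}
\dot p_{j,z}=\lambda\omega e^{-j}p_{j,z}(p_{j,z-1}-p_{j,z+1}),\qquad
\dot x=\lambda\Pi(\xi-x),\qquad
\frac{d\tilde r_j}{d\tau}=r_j(\mu)-\tilde r_j,
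\end{equation}
where $\mu_j=(1-\eta)x_j+\eta/k$. Since $|\tilde r_j|\le1$ and $\tilde r_j(0)=1-\eta$,
statement (a) follows.

\emph{The oscillators.} The first equation preserves the product
$p_{j,0}p_{j,1}p_{j,2}=d^2(1-2d)$. This level set bounds a compact convex region in the
interior of the simplex, and it contains no rest point. The solution therefore traverses
it periodically. The curve contains $(1-2d,d,d)$ and $(d,1-2d,d)$, so $p_{j,0}$ takes
every value in $[d,1-2d]$. Moreover $\Pi\ge kd^2(1-2d)\ge d^2$.

\emph{Tracking.} Since $|\dot p_{j,0}|\le\lambda\omega p_{j,0}$, we have
$\|\dot\xi\|\le2\lambda\omega$. Both $x(0)$ and $\xi(0)$ are uniform, so the second
equation gives
\[
\|x-\xi\|\le\frac{2\lambda\omega}{\lambda d^2}=\eta,\qquad
\|\dot\mu\|\le\|\dot x\|\le\lambda k\eta\le\eta .
\]
Thus $r_j(\mu(\tau))$ is $2\eta$-Lipschitz in $\tau$. Initially
$\tilde r_j-r_j\in[-\eta,2]$, so the third equation gives
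\begin{equation}\label{eq:track}
-3\eta\le\tilde r_j(\tau)-r_j(\mu(\tau))\le2\eta+2e^{-\tau}.
\end{equation}
Since $\Psi=\max_jr_j$, this proves (b).

\emph{Passing an equilibrium.} By Kakutani's theorem applied to the best-response
correspondence, there is $\mu^*$ with $\Psi(\mu^*)=0$. For each $j$, choose a point of
the periodic orbit with $p_{j,0}=d+(1-3d)\mu_j^*$. The resulting $\xi$ is within
$4kd=\eta/2$ of $\mu^*$.

In the time variable $\sigma=\lambda\omega\tau$, the $k$ oscillators form a linear flow
on a torus that depends only on $k$ and $\eps$. Its frequencies are proportional to
$e^{-1},\dots,e^{-k}$, which are rationally independent because $e$ is transcendental.
Also, $\xi$ is a continuous function on this torus. By Kronecker's theorem and
compactness, there is $\Sigma=\Sigma(k,\eps)$ such that the values of $\xi$ for
$\sigma\in[1,\Sigma]$ come within $\eta/2$ of every value of $\xi$ on the torus.

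Put $T:=\Sigma/(\lambda_0\omega)$. Then some $\tau^*\in[1/\omega,T]$ has
$\|\xi-\mu^*\|\le\eta$. At that time $\|\mu-\mu^*\|\le2\eta+\eta+\eta$, and so
$\Psi(\mu)\le8\eta$. Since $2e^{-1/\omega}\le2\omega\le\eta$,
inequality~\eqref{eq:track} gives (c).
\end{proof}

\subsection{Part II: Approximation on the internal clock}

We use the martingale method for fluid limits (see~\cite{DN08}). The clock is the
cumulative exposure to the alarm, as in Sellke's treatment of epidemics~\cite{Sel83}.

Let $P_t$ count the adaptive agents in each core state, divided by $n$. Let $A_t$ be the
same vector restricted to armed agents, and let $a_t:=\|A_t\|$. Let $N_t$ be the number
of alarmed agents, and define
\[
\rho_t:=\frac{sN_t}n\le s,\qquad\tau_t:=\frac1n\sum_{i<t}\rho_i,\qquad
Z_t:=P_t+A_tG(P_t).
\]
The second term of $Z_t$ accounts for the pending moves of armed agents. Finally, let
$Y_{j,t}$ be the number of alarmed $j$-probes divided by $\lambda n$, and let
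$Y_t:=\sum_jY_{j,t}$. Then $\Delta\tau_t=s\lambda Y_t/n$.

Let $t^*$ be the first $t$, possibly infinite, at which $\tau_t\ge T$ or
$\frac1n\sum_{i<t}a_i\ge2T+3$. The \emph{martingale part} of a process $X$ is
$X_t-X_0-\sum_{i<t}\E_i\Delta X_i$. Let $\mathcal E$ be the event that
$\|P_0-P(0)\|\le s/4$ and that the martingale parts of $a$, $Z$, $Y$ and all $Y_j$ have
norm at most $s/4$ for all $t\le t^*$.

\begin{lemma}\label{lem:clock}
We have $\Pr(\mathcal E)\ge1-e^{-\kappa n}$. On $\mathcal E$, for all $t\le t^*$,
\[
\frac1n\sum_{i<t}a_i\le2\tau_t+s,\qquad
\|P_t-P(\tau_t)\|=O\big(s(T+1)e^{4T}\big).
\]
\end{lemma}

\begin{proof}
A step changes the configuration only if the initiator is armed or one of the two agents
is alarmed. This has conditional probability at most $a_t+2\rho_t/s$. By the definition
of $t^*$, these probabilities sum to at most $Cn$ over $t<t^*$. Each process in the
definition of $\mathcal E$ has increments at most $C/n$. Its stopped martingale part
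therefore has predictable quadratic variation at most $C/n$ in each coordinate.
Freedman's inequality, together with Hoeffding's inequality for $P_0$, gives the bound
on $\Pr(\mathcal E)$.

Now work on $\mathcal E$. Rules (i) and (ii) give $n\E_t\Delta a_t\le2\rho_t-a_t$.
Summing, and using $a_0=0\le a_t$, proves the first inequality. The drift of $a_t$ is
negative when $a_t>2s$. By considering the last time at which $a\le2s$, we get
$a_t\le2s+1/n+s/2\le3s$.

An agent changes its core state only when it is disarmed. Hence
\[
n\E_t\Delta P_t=A_tG(P_t)+O(a_t/n),\qquad
n\E_t\Delta A_t=\rho_t(P_t-A_t)-A_t+O(\rho_t/n),
\]
where the errors arise because an agent cannot meet itself. We also have
\[
\Delta Z_t=\Delta P_t+(\Delta A_t)G(P_t)+A_{t+1}\big(G(P_{t+1})-G(P_t)\big).
\]
The last term has norm $O(s/n)$, and it is nonzero with probability at most $a_t$. The
two terms $\pm A_tG(P_t)$ cancel, and $\rho_tA_tG(P_t)=O(s\rho_t)$. Therefore
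\[
n\E_t\Delta Z_t=\rho_tP_tG(P_t)+O\big(s(a_t+\rho_t)\big).
\]
Summing, and using $\|Z_t-P_t\|\le6s$ and $\tau_t\le T+1$, we obtain
\[
P_t=P(0)+\sum_{i<t}P_iG(P_i)\,\Delta\tau_i+O\big(s(T+1)\big).
\]
Since $\Delta\tau_i\le s/n$, the sequence $P(\tau_t)$ satisfies the same relation. The
discrete Gronwall inequality, with Lipschitz constant $4$, gives the second claim.
\end{proof}

\subsection{Part III: The alarm}

From now on we work on $\mathcal E$, with $t\le t^*$. Since $s$ is small,
Lemmas~\ref{lem:ode}(b) and~\ref{lem:clock} give
\begin{equation}\label{eq:gap}
\Psi(\mu^t)\le R(\tau_t)+4\eta,\qquad Y_{j,0}\ge\tfrac12,\qquad Y_t\le2k .
\end{equation}

We next compute the drift of the alarm. Under $P(\tau)$, the $j$-probes with payoff bit
$0$ have mass $\lambda(1-w_j)$, and the adaptive agents with payoff bit $1$ have mass
$\gamma\bar w$. So the probability in rule (iv) averages to
$\frac\lambda2(1-\tilde r_j)$. Rules (iii) and (iv) then give
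\[
n\E_t\Delta Y_{j,t}=\frac\lambda2\Big[(1-Y_{j,t})\Big((1-\vartheta)Y_{j,t}
+\frac\iota kY_t\Big)-Y_{j,t}\big(1-\tilde r_j(\tau_t)\big)\Big]
+O\Big(Y_t\big(\|P_t-P(\tau_t)\|+\tfrac1n\big)\Big).
\]
The error is proportional to $Y_t$. For $s$ small and $n$ large, we can thus write
\begin{equation}\label{eq:alarm}
\E_t\Delta Y_{j,t}=\frac{\Delta\tau_t}{2s}\Big[\frac{Y_{j,t}}{Y_t}
\big(\tilde r_j(\tau_t)-\vartheta-(1-\vartheta)Y_{j,t}\big)
+\frac\iota k(1-Y_{j,t})+e_{j,t}\Big],\qquad|e_{j,t}|\le\frac\iota{4k}.
\end{equation}
If $Y_t=0$, both the drift and $\Delta\tau_t$ are zero.

\begin{lemma}\label{lem:alarm}
On $\mathcal E$, for all $t\le t^*$:
\begin{enumerate}
\item[(a)] if $R(\tau_t)\ge\vartheta+4\iota$, then $Y_t\ge\iota/2$;
\item[(b)] $R>\vartheta-5\iota$ on the whole interval $[0,\tau_t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $j$ with $\tilde r_j(\tau_t)\ge\vartheta+4\iota$. Let $t_0\le t$ be the last
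step at which $Y_{j,t_0}\ge\iota$ or $\tau_{t_0}\le\tau_t-\iota$. It exists because
$Y_{j,0}\ge1/2$. If $t_0=t$, we are done.

Otherwise, for $t_0<i<t$ we have $Y_{j,i}<\iota$ and, by Lemma~\ref{lem:ode}(a),
$\tilde r_j(\tau_i)\ge\vartheta+2\iota$. The bracket in~\eqref{eq:alarm} is then at
least $\iota/(4k)$. Since $s\le\iota/(16k)$, the drift is at least $2\Delta\tau_i$.
Hence
\[
Y_{j,t}\ge Y_{j,t_0+1}+2(\tau_t-\tau_{t_0+1})-s/2 .
\]
By the choice of $t_0$, either $Y_{j,t_0+1}\ge\iota-1/(\lambda n)$ or
$\tau_t-\tau_{t_0+1}\ge\iota-s/n$. In both cases $Y_{j,t}\ge\iota/2$.

(b) Suppose that $R(\tau_t)\le\vartheta-4\iota$. By Lemma~\ref{lem:ode}(a), we have
$\tau_t>\iota$ and $R\le\vartheta-2\iota$ on $[\tau_t-\iota,\tau_t]$. Consider the steps
$i<t$ with $\tau_i$ in this interval. They are consecutive, and their clock increments
sum to at least $\iota/2$. At each of them, the brackets in~\eqref{eq:alarm} sum over
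$j$ to at most $-2\iota+\iota+\iota/4\le-\iota/2$. Over these steps, $Y$ therefore
decreases by at least
\[
\frac{\iota^2}{8s}-\frac s2\ge3k-\frac s2>2k .
\]
This contradicts $0\le Y\le2k$. So $R(\tau_t)>\vartheta-4\iota$ for all $t\le t^*$. The
claim follows because $R$ is $2$-Lipschitz and the clock increments are at most $s/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Since $\vartheta-5\iota>11\eta$, Lemmas~\ref{lem:ode}(c) and~\ref{lem:alarm}(b) give
$\tau_t<\tau^*\le T$ for all $t\le t^*$. Lemma~\ref{lem:clock} then gives
$\frac1n\sum_{i<t}a_i<2T+3$. Neither stopping condition can occur, so on $\mathcal E$ we
have $t^*=\infty$ and $\tau_t<T$ for all $t$.

\paragraph{Part (i)}
By Lemma~\ref{lem:alarm}(a), each step with $R(\tau_t)\ge\vartheta+4\iota$ advances the
clock by at least $s\lambda_0\iota/(2n)$. There are thus at most $C_1n$ such steps,
where $C_1:=2T/(s\lambda_0\iota)$. If $\Psi(\mu^t)>\eps=30\eta$, then~\eqref{eq:gap}
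gives $R(\tau_t)>26\eta>\vartheta+4\iota$. This proves (i).

\paragraph{Part (ii)}
While some agent is alarmed, each step advances the clock by at least $s/n^2$. So the
alarm is extinct after $\lceil Tn^2/s\rceil$ steps, and it cannot return. Within $n^2$
further steps every agent initiates an interaction, except with probability at most
$ne^{-n}$. After that no agent is armed, and no rule applies.

\paragraph{Part (iii)}
Let $\underline R(\tau):=\min_{[0,\tau]}R$, and consider the deterministic set
\[
\mathcal V:=\big\{\underline R(\tau):\ \tau\le T,\ R(\tau)\ge26\eta,\
\underline R(\tau)\le25\eta\big\}.
\]
If two times give different elements of $\mathcal V$, then $R$ falls below $25\eta$
between them and returns to $26\eta$. Since $R$ is $2$-Lipschitz, the times are at least
$\eta$ apart. Hence $|\mathcal V|\le T/\eta+1$. Call $\vartheta$ \emph{exceptional} if
it is within $5\iota$ of $\mathcal V$. The exceptional set has measure at most
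$10\iota(T/\eta+1)=\eps\eta$, as required.

By the count in part (i), some step $t_1\le C_1n+1$ has
$R(\tau_{t_1})<\vartheta+4\iota$. Suppose that $\Psi(\mu^t)>\eps$ for some $t\ge t_1$.
Then $R(\tau_t)>26\eta$, and by Lemma~\ref{lem:alarm}(b),
\[
\vartheta-5\iota<\underline R(\tau_t)<\vartheta+4\iota\le25\eta .
\]
So $\underline R(\tau_t)\in\mathcal V$, and $\vartheta$ is exceptional. \qed

\section{Details on the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:rd-lower}}

We have $v_0=\delta$ and, since $\delta>c/b$, also
$v_1=\max\{c/b,\delta(1-\hg)\}<\delta$. By continuity, there are $0<\phi_0<\phi_1<1$
with $L:=|g_{\phi_1}-g_{\phi_0}|>0$. We use populations with $\alpha=0$ and
$\phi=\gamma\in[\phi_0,\phi_1]$. The constants of Proposition~\ref{prop:rd} are uniform
over this range.

(i) The values $g_\phi$ cover an interval of length $L$, which the labels cut into at
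most $q+1$ pieces. So some $g_\phi$ is at distance at least $L/(2q+2)$ from every label.
Rounding $\phi$ to a multiple of $1/n$ in the range moves $g_\phi$ by $O(1/n)$. For
$n\ge Cq$, this preserves half of the distance. Proposition~\ref{prop:rd} now gives
$\Psi^*\ge\kappa/q^2$.

(ii) For large $n$, there are two such populations whose equilibria are at least $L/2$
apart. The initial strategy $g$ of an agent has the same law in both, so
$\E(g-g_\phi)^2\ge L^2/16$ in one of them. Independently of $g$, the agent takes part in
none of the first $t$ interactions with probability $(1-2/n)^t\ge e^{-4t/n}$. Applying
Proposition~\ref{prop:rd} to $\mu^t$ and to $\E\mu^t$ proves both bounds. \qed

\subsection{Proof of Theorem~\ref{thm:deadline}}

Suppose $i\in\{0,\dots,2n/3\}$ of the fixed agents play $1$, and a fraction $x$ of the
adaptive agents play $1$. Then
\[
D:=F_\mu(1)-F_\mu(0)=\frac{2x}3+\frac{2i}n-1,\qquad
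\Psi=\max\{(1-x)D,\,-xD\}.
\]
In particular, $\Psi\ge x/3$ when $i=0$, and $\Psi\ge(1-x)/3$ when $i=2n/3$. Let $X_i$
be the value of $x$ at step $t$, and let $\bar x_i:=\E X_i$.

\paragraph{Limited influence}
The execution is a function of independent inputs: the initial states, and the pair and
coins used at each step. Change one input, or the strategy of one fixed agent. This
directly affects at most four agents. Afterwards, a set of $j$ possibly affected agents
gains one member with probability $2j(n-j)/(n(n-1))\le2j/n$ per step. The expected
square of its size thus grows by a factor of at most $1+6/n$ per step, and at step $t$
it is at most $16e^{6t/n}\le16n^{6/7}$. By this coupling and the Efron--Stein
inequality, uniformly in $i$,
\[
|\bar x_{i+1}-\bar x_i|\le\frac{4n^{3/7}}m=o(1),\qquad
\operatorname{Var}X_i\le\frac{16(n+t)n^{6/7}}{m^2}=o(1).
\]
Since $\Psi$ is Lipschitz in $x$, Chebyshev's inequality reduces the first claim to
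finding an $i$ for which $\Psi\ge1/24-o(1)$ at $x=\bar x_i$.

\paragraph{Choosing the population}
If $\bar x_0\ge1/4$ or $\bar x_{2n/3}\le3/4$, the corresponding population has
$\Psi\ge1/12$. Otherwise, let $i_1\le i_2$ be the first indices at which $\bar x_i$
reaches $1/4$ and $3/4$. Then $\bar x_{i_1}=1/4+o(1)$ and $\bar x_{i_2}=3/4+o(1)$. The
value of $D$ at $i_2$ exceeds its value at $i_1$ by at least $1/3-o(1)$. So one of the
two has $|D|\ge1/6-o(1)$, and there $\Psi\ge1/24-o(1)$.

\paragraph{The first $n/25$ steps}
By symmetry, assume that an agent initially plays $1$ with probability at least $1/2$,
and take $i=0$. With probability $1-o(1)$, the initial value of $x$ is at least $0.49$.
Each step changes $x$ by at most $6/n$. Hence $x\ge1/4$ and $\Psi\ge1/12$ during the
first $n/25$ steps. \qed

\end{document}
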